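# Approximation in $C(\bar{\mathbf R}^n)$ by Sigmoidal Networks with Prescribed Weights and Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Chen and Liu proved that networks with one hidden layer and any bounded sigmoidal activation approximate every function in $C(\bar{\mathbf R}^n)$ uniformly. We determine all sets $\Lambda\subset\mathbf R^{n+1}$ to which the weights and thresholds in this theorem can be confined. They are the sets for which the directions at infinity of $\Lambda\cup(-\Lambda)$ fill the sphere. More generally, if these directions have covering radius $\delta$ and $n\ge2$, the error is bounded by a multiple of the modulus of continuity $\omega(f,\delta^{2/(n+2)})$. The exponent $2/(n+2)$ is best possible for every bounded measurable sigmoidal function. For a given almost everywhere continuous activation, we also find all sets of weights that suffice when the thresholds are free.

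## 1 Introduction

The main result of Chen, Chen and Liu [1] says that, for any bounded sigmoidal $\sigma$, the sums $\sum c_i\sigma(w_i\cdot x+b_i)$ approximate every continuous function with a limit at infinity, uniformly on $\mathbf R^n$. We keep this hypothesis on $\sigma$, but require the pairs $(w_i,b_i)$ to come from an arbitrary set given in advance. Theorem 1 bounds the error in terms of one geometric quantity of that set, and Theorem 2 shows that the exponent in the bound is sharp. Theorem 3 is a converse, which yields a necessary and sufficient condition on the set.

The closest earlier results on the whole space are those of Ito and van Nuland. Ito [2] treated monotone sigmoidal functions and characterized those for which unit weights, in all directions and with all thresholds, suffice. Theorem 4 extends this to arbitrary sets of weights. Van Nuland [3] enlarged the class of activations and studied the uniform closure, with unrestricted parameters. For weighted and integral norms on the whole space, see [4, 5].

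Restricted parameters on compact sets are discussed in [6, 7], and an estimate by the modulus of continuity on an interval is in [8]. Bounds in terms of a covering radius are known for zonal and ReLU-type networks [9, 10]. For step-function networks with well-distributed parameters, the $L^2$ error for a Lipschitz target on a bounded domain is of first order in that radius [11]. The exponent for our uniform problem is smaller when $n\ge2$. The idea of passing to a sphere and expanding in spherical harmonics is taken from [10, 12].

**Definition 1.** A function $\sigma:\mathbf R\to\mathbf R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. No continuity or measurability is assumed. We put $H=1_{[0,\infty)}$ and write $\|\cdot\|$ for the supremum norm.

**Definition 2.** $C(\bar{\mathbf R}^n)$ consists of the continuous functions on $\mathbf R^n$ with a finite limit as $|x|\to\infty$. Let $d$ be the geodesic distance on the unit sphere $\mathbf S^n\subset\mathbf R^{n+1}$, and set
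$$p(x)=\frac{(x,1)}{\sqrt{1+|x|^2}},\qquad \omega(f,h)=\sup\{|f(x)-f(x')|:\ d(p(x),p(x'))\le h\}.$$
For $f\in C(\bar{\mathbf R}^n)$ we have $\omega(f,h)\to0$ as $h\to0$. Let $\mathrm{Lip}$ be the set of $f\in C(\bar{\mathbf R}^n)$ with $\omega(f,h)\le h$ for all $h$. Since $|dp|\ge|dx|/(1+|x|^2)$, a smooth $f\in C(\bar{\mathbf R}^n)$ is in $\mathrm{Lip}$ if
$$(1+|x|^2)\,|\nabla f(x)|\le1\quad\text{for all }x.\tag{1}$$

**Definition 3.** For $\Lambda\subset\mathbf R^{n+1}$, let $E(f;\sigma,\Lambda)$ be the uniform distance on $\mathbf R^n$ from $f$ to the networks
$$c_0+\sum_{i=1}^Nc_i\,\sigma(w_i\cdot x+b_i),\qquad (w_i,b_i)\in\Lambda,\quad N\ge0 .$$
We call $\Lambda$ *admissible for* $\sigma$ if this distance is zero for all $f\in C(\bar{\mathbf R}^n)$. We identify $\lambda=(w,b)$ with the affine function $w\cdot x+b$.

**Definition 4.** Let $K(\Lambda)\subset\mathbf S^n$ be the closed set of all limits of $\pm\lambda_k/|\lambda_k|$ with $\lambda_k\in\Lambda$ and $|\lambda_k|\to\infty$. Put
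$$\delta(\Lambda)=\max_{z\in\mathbf S^n}d(z,K(\Lambda)),$$
with $\delta(\Lambda)=\pi/2$ if $K(\Lambda)$ is empty.

**Example 1.** We have $\delta(\Lambda)=0$ for $\mathbf Z^{n+1}$ and for the set of vectors whose entries are signed primes. The same holds for any sequence tending to infinity, however fast, whose directions are dense.

**Example 2.** We have $\delta(\Lambda)>0$ if the weights are bounded, if the thresholds are bounded, or if $n\ge2$ and all weights have nonnegative entries.

Throughout, $C$ and $c$ denote positive constants depending only on $n$, and
$$\kappa=1\quad(n=1),\qquad\kappa=\frac2{n+2}\quad(n\ge2).$$
We use $\hat\phi(\xi)=\int\phi(x)e^{-ix\cdot\xi}dx$. Thus the image of $\phi\,dx$ under $x\mapsto w\cdot x$ has Fourier transform $\tau\mapsto\hat\phi(\tau w)$. Three classical results, Theorems A–C, are stated in the Appendix.

## 2 Main Results

**Theorem 1.** *Let $\sigma$ be a bounded sigmoidal function, let $\Lambda\subset\mathbf R^{n+1}$, and let $0<r\le1$ satisfy $r\ge\delta(\Lambda)$. There are $N\le Cr^{-n}$ points $(w_i,b_i)\in\Lambda$ such that, for every $f\in C(\bar{\mathbf R}^n)$ and suitable coefficients $c_i$,*
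$$\sup_{x\in\mathbf R^n}\Big|f(x)-c_0-\sum_{i=1}^Nc_i\sigma(w_i\cdot x+b_i)\Big|\le C\|\sigma\|\,\omega(f,r^\kappa).\tag{2}$$
*Consequently, for every $\Lambda$,*
$$E(f;\sigma,\Lambda)\le C\|\sigma\|\,\omega\big(f,\delta(\Lambda)^\kappa\big).\tag{3}$$
*For $n=1$, $f$ may have different finite limits at $\pm\infty$.*

Taking $\Lambda=\mathbf R^{n+1}$ recovers Theorem 1 and Corollary 2 of [1], since $c_0$ is then supplied by a neuron of weight zero.

**Proof of Theorem 1.**

Subtract from $f$ its limit at infinity, or the mean of its two limits. There is then a continuous odd function $F$ on $\mathbf S^n$ with $F(p(x))=f(x)$. Splitting arcs at the equator shows that its geodesic modulus of continuity satisfies $\omega(F,h)\le2\omega(f,h)$. Oddness gives $\|F\|\le2\omega(F,1)$.

For $a\in L^1(\mathbf S^n)$ define
$$Ta(p)=\int_{\mathbf S^n}H(z\cdot p)\,a(z)\,dz,\qquad M(a,s)=\sup_{p\in\mathbf S^n}\int_{|z\cdot p|\le s}|a(z)|\,dz .$$
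We first approximate $F$ by some $Ta$, and then $Ta$ by a network.

**Lemma 1.** *There is $a\in L^1(\mathbf S^n)$ such that*
$$\|F-Ta\|\le C\omega(f,r^\kappa),\qquad M(a,s)\le C\,\frac sr\,\omega(f,r^\kappa)\quad(s>0).$$

**Proof.** For $n=1$, use the angle $\theta$ on the circle, and let $Q$ be the moving average of $F$ over arcs of length $r$. Then $Q(\theta+\pi)=-Q(\theta)$, $\|F-Q\|\le\omega(F,r)$ and $\|Q'\|\le\omega(F,r)/r$. The function $a(\theta)=\frac12Q'(\theta-\pi/2)$ satisfies $Ta=Q$ and both estimates.

Let $n\ge2$. We claim that every spherical polynomial $P$ of degree at most $L$, where $L\ge1$, satisfies
$$M(P,s)\le CsL^{1/2}\|P\|_2.\tag{4}$$
For $s\ge1/4$ this follows from the Cauchy–Schwarz inequality. Otherwise rotate $p$ to the north pole and put
$$q(t)=\int_{\mathbf S^{n-1}}P(\sqrt{1-t^2}\,u,t)^2\,du .$$
Terms odd in $u$ integrate to zero, so $q$ is a polynomial of degree at most $2L$. It is nonnegative on $[-1,1]$, and $\int_{-1/2}^{1/2}q\le C\|P\|_2^2$.

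The supremum of a trigonometric polynomial of degree $m$ is at most $(2m+1)/(2\pi)$ times its $L^1$ norm. Applied to $q(\frac12\cos\theta)\sin\theta$, this gives $q(t)\le CL\|P\|_2^2$ for $|t|\le1/4$. Now use Cauchy–Schwarz on each parallel and integrate over $|t|\le s$ to obtain (4).

Choose $J\ge0$ with $2^{J-1}<r^{-\kappa}\le2^J$. By Theorem A there are polynomials $Q_j$ of degree at most $2^j$ with $\|F-Q_j\|\le C\omega(F,2^{-j})$. We may replace them by their odd parts. With $Q_{-1}=0$,
$$\|Q_j-Q_{j-1}\|\le C\omega(F,2^{-j})\le C2^{J-j}\omega(f,r^\kappa)\qquad(0\le j\le J).$$
By Theorem B, $Q_j-Q_{j-1}=Ta_j$ for a polynomial $a_j$ of degree at most $2^j$ with
$$\|a_j\|_2\le C2^{j(n+1)/2}\,2^{J-j}\,\omega(f,r^\kappa).$$
Let $a=\sum_{j=0}^Ja_j$. Then $Ta=Q_J$, and (4) gives
$$M(a,s)\le Cs\,\omega(f,r^\kappa)\sum_{j=0}^J2^{j(n+2)/2}2^{J-j}\le Cs\,2^{J(n+2)/2}\omega(f,r^\kappa).$$
Finally, $2^{J(n+2)/2}\le C/r$. □

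**Lemma 2.** *For any $\Lambda$ and any $0<r\le1$ there are at most $Cr^{-n}$ points of $\Lambda$ with the following property. If $a\in L^1(\mathbf S^n)$ vanishes outside the closed $r$-neighbourhood of $K(\Lambda)$, then some network $g$ using only these points satisfies*
$$\|g-(Ta)\circ p\|\le2\|\sigma\|\,M(a,4r)+r\|a\|_1 .$$

**Proof.** Take a maximal $r$-separated set $z_1,\dots,z_N$ in $K(\Lambda)$, so that $N\le Cr^{-n}$. Partition the $r$-neighbourhood of $K(\Lambda)$ into Borel sets $D_i$, with $D_i$ within distance $2r$ of $z_i$.

Choose $R>0$ such that $|\sigma(t)-H(t)|\le r$ for $|t|\ge R$. Then choose $\lambda_i\in\Lambda\cup(-\Lambda)$ with $|\lambda_i|\ge R/r$ and $d(\lambda_i/|\lambda_i|,z_i)\le r$. Put $\sigma_i=\sigma$ if $\lambda_i\in\Lambda$, and $\sigma_i(t)=1-\sigma(-t)$ otherwise. The function
$$g(x)=\sum_{i=1}^N\Big(\int_{D_i}a\Big)\,\sigma_i\big(\lambda_i\cdot(x,1)\big)$$
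is a network with parameters in $\Lambda$. For $p=p(x)$,
$$g(x)-Ta(p)=\sum_i\int_{D_i}\big[\sigma_i(\lambda_i\cdot(x,1))-H(z\cdot p)\big]\,a(z)\,dz .$$
The bracket never exceeds $\|\sigma\|+1\le2\|\sigma\|$ in modulus. If $z\in D_i$ and $|z\cdot p|>4r$, then $\lambda_i\cdot(x,1)$ has the sign of $z\cdot p$ and modulus at least $r|\lambda_i|\ge R$. In that case the bracket is at most $r$ in modulus. □

If $r\ge\delta(\Lambda)$, the support condition in Lemma 2 is automatic. Since $\|a\|_1=M(a,1)$, the two lemmas give (2). To obtain (3), take $r=\delta(\Lambda)$ if $0<\delta(\Lambda)\le1$, let $r\to0$ if $\delta(\Lambda)=0$, and use a constant network if $\delta(\Lambda)>1$. □

Next we show that no choice of a measurable sigmoidal function, however smooth, improves the exponent.

**Theorem 2.** *Let $n\ge2$ and $0<r\le1$. There is $f\in\mathrm{Lip}$ such that, for every bounded measurable sigmoidal $\sigma$, some set $\Lambda$ satisfies*
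$$\delta(\Lambda)\le r,\qquad E(f;\sigma,\Lambda)\ge c\,r^{2/(n+2)}.$$

**Proof of Theorem 2.**

We construct an oscillating function whose integrals over half-spaces are small, and decay quickly as the boundary moves away from the origin. A small perturbation then forces these integrals to change sign near every direction.

*(i) The oscillating function.* Write $x=(s,y)$ and $\xi=(\tau,\zeta)$ in $\mathbf R\times\mathbf R^{n-1}$, and let
$$\Phi(\tau,\zeta)=\frac{|\zeta|^2}{2\tau^2}.$$
This function is homogeneous of degree zero. Its Hessian determinant at $(1,\zeta)$ is $3|\zeta|^2-4|\zeta|^2=-|\zeta|^2$. Fix a real nonzero $\chi\in C_c^\infty$ supported in $\{1/2<\tau<2,\ |\zeta|<2\}$, on whose support the Hessian is nonsingular.

For $0<h\le1$ define $\psi$ by $\hat\psi(\xi)=h^{n/2}\chi(h\xi)e^{i\Phi(\xi)/h}$, so that
$$\psi(x)=(2\pi)^{-n}h^{-n/2}\int\chi(\xi)\,e^{i(x\cdot\xi+\Phi(\xi))/h}\,d\xi .$$
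Let $\phi=\operatorname{Re}\psi$. Apply Theorem C when $|x|\le1+2\max_{\operatorname{supp}\chi}|\nabla\Phi|$, and integrate by parts repeatedly for the other $x$. This gives
$$|\phi(x)|+h|\nabla\phi(x)|\le C(1+|x|)^{-n-2}.\tag{5}$$
The Fourier transforms of $\psi$ and $\bar\psi$ have disjoint supports that avoid $0$. Hence $\int\phi=0$, and $\int\phi^2=\gamma$ for a constant $\gamma>0$ independent of $h$.

For $v\in\mathbf R^{n-1}$, homogeneity gives
$$\hat\psi(\tau,-\tau v)=h^{n/2}e^{i|v|^2/(2h)}\chi(h\tau,-h\tau v).$$
Therefore
$$\Big|\int_{s-v\cdot y>t}\psi\,dx\Big|=\frac{h^{n/2}}{2\pi}\Big|\int e^{i\tau t/h}\chi(\tau,-\tau v)\,\frac{d\tau}{\tau}\Big| .$$
The last integral vanishes for $|v|>4$. Estimating it directly and also after two integrations by parts, we obtain, for all $v$ and $t$,
$$\Big|\int_{s-v\cdot y>t}\phi\,dx\Big|<B(t):=\frac{Ch^{n/2}}{1+t^2/h^2}.\tag{6}$$

*(ii) The perturbation.* Let $G(t)=B(t)\sin(2\pi t/r)$, and let $\nu$ be the measure on the $s$-axis with density $-G'$. Its total mass is zero, and
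$$\nu\{s-v\cdot y>t\}=G(t),\qquad |\nu|(\mathbf R^n)\le Ch^{n/2}(1+h/r).$$
Take $h=c_1r^{2/(n+2)}$, where $c_1=c_1(n)$ is so small that
$$|\nu|(\mathbf R^n)\le1,\qquad \|\phi\|\,|\nu|(\mathbf R^n)\le\gamma/2.\tag{7}$$
Put $t_k=(2k+1)r/4$ for $k\in\mathbf Z$. By (6), the measure $\phi\,dx+\nu$ gives the half-space $\{s-v\cdot y>t_k\}$ a nonzero mass of sign $(-1)^k$, whatever $v$ is.

Let $w_1$ denote the first coordinate of $w$. Choose a finite set $Z\subset\mathbf S^n\cap\{w_1>0\}$ such that $Z\cup(-Z)$ has covering radius at most $r/2$. The half-space $\{w\cdot x+b>0\}$ of a point $z=(w,b)\in Z$ has $t=-b/w_1$, and this lies in some $[t_k,t_{k+1}]$.

Rotate $z$ in the $(w_1,b)$-plane so that $t$ runs over this interval. We get an arc $\Gamma_z\subset\mathbf S^n\cap\{w_1>0\}$ through $z$, of length at most
$$\arctan t_{k+1}-\arctan t_k\le r/2 .$$
The half-spaces at its two ends have masses of opposite signs.

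Let $\nu_1\in L^1$ be the convolution of $\nu$ with a smooth probability density supported near $0$. The boundaries of these finitely many half-spaces are $|\nu|$-null. So if the support is small enough, all the signs persist for $u=\phi+\nu_1$. By (5) and (7),
$$\int u=0,\qquad\|u\|_1\le C,\qquad\int\phi u\ge\gamma/2.\tag{8}$$

*(iii) The parameter set.* Put
$$U(w,b)=\int\sigma(w\cdot x+b)\,u(x)\,dx,\qquad\Lambda=\{(w,b):\ w_1>0,\ U(w,b)=0\}.$$
The function $U$ is continuous on $\{w_1>0\}$. To see this, take $(w\cdot x+b,y)$ as new variables and use the continuity of invertible affine substitutions in $L^1$.

By dominated convergence, $U(Rw,Rb)\to\int_{w\cdot x+b>0}u$ as $R\to\infty$. Thus $U$ has a zero on $R\Gamma_z$ for every large $R$. It follows that $K(\Lambda)$ meets each $\Gamma_z$, and so $\delta(\Lambda)\le r$.

Every network with parameters in $\Lambda$ has integral zero against $u$. Hence (8) gives $E(\phi;\sigma,\Lambda)\ge c$. By (1) and (5), $f=ch\phi$ belongs to $\mathrm{Lip}$ for a suitable $c$, and this $f$ is as required. □

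We now prove a lower bound that applies to every $\Lambda$.

**Theorem 3.** *There is a Borel sigmoidal function $\sigma_*:\mathbf R\to\{0,1\}$, equal to $H$ almost everywhere, such that for every $\Lambda$ with $\delta(\Lambda)>0$:*

*(a) $\Lambda$ is not admissible for $\sigma_*$;*

*(b) there are $\rho>0$ and $f\in\mathrm{Lip}$ with $E(f;\sigma_*(\cdot/\rho),\Lambda)\ge c\,\delta(\Lambda)$.*

**Proof of Theorem 3.**

The first two lemmas produce an activation whose discontinuities cannot cancel between different neurons.

**Lemma 3.** *There is a Borel null set $A\subset[-\frac12,\frac12)$ with the following property. Let $\ell_1,\dots,\ell_N$ be nonconstant affine functions on $\mathbf R$ whose values at $s_0$ are distinct and lie in $(-\frac12,\frac12)$. For every $I\subset\{1,\dots,N\}$ there are points $s$ arbitrarily near $s_0$ such that $\ell_i(s)\in A$ exactly when $i\in I$.*

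**Proof.** At level $k\ge1$, divide $[-\frac12,\frac12)$ into $2^k$ equal half-open intervals, labelled $j=2^k,\dots,2^{k+1}-1$. Put $m_j=2^{j^2}$. Let $A_k$ consist of those $t$ for which the fractional part of $m_jt$ is less than $2^{-k}$, where $j$ labels the interval of level $k$ containing $t$. Then $A_k$ has measure $2^{-k}$, so $A=\liminf A_k$ is a Borel null set.

Let the slopes of the $\ell_i$ have moduli in $[1/\beta,\beta]$. Start with the closed interval of length $2^{-k_0-1}/\beta$ centred at $s_0$. For $k_0$ large, the $\ell_i$ take values in $(-\frac12,\frac12)$ on this interval and differ from one another by more than $2^{-k_0}$. We shrink the interval in stages $k=k_0,k_0+1,\dots$.

At the start of stage $k$ its length is less than $2^{-k}/\beta$, so each $\ell_i$ meets at most one division point of level $k$. Pass to a closed subinterval, shorter by the factor $2N+2$, on which each $\ell_i$ stays in one interval of level $k$. The labels $j_i$ of these intervals are distinct, and we treat them in increasing order.

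Suppose that the current interval has length at least $2\beta/m_j$ when we reach $j=j_i$. Its image under $m_j\ell_i$ then contains a whole interval between consecutive integers. We can therefore pass to a closed subinterval of length $2^{-k-1}/(\beta m_j)$ on which the fractional part of $m_j\ell_i$ is less than $2^{-k}$ if $i\in I$, and at least $1/2$ if $i\notin I$.

For large $k_0$ the length requirement holds at the first step. It also holds at every later step, because the next label $j'$, in the same stage or the following one, satisfies
$$m_{j'}/m_j\ge2^{2j}\ge2^{2^{k+1}}\ge2^{k+2}\beta^2(2N+2).$$
Let $s$ be the common point of the nested intervals. For all $k\ge k_0$ we have $\ell_i(s)\in A_k$ exactly when $i\in I$. □

Define $\sigma_*=|H-1_A|$.

**Lemma 4.** *Let $g=c_0+\sum c_i\sigma_*(\ell_i)$, where the $\ell_i$ are distinct nonconstant affine functions on $\mathbf R^n$. If $\|f-g\|\le\epsilon$ for a continuous $f$, then for every $x_0$*
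$$\sum_{i:\,|\ell_i(x_0)|<1/2}|c_i|\le2\epsilon .$$

**Proof.** A small displacement of $x_0$ can only enlarge the set of indices in the sum. So we may assume that the values $\ell_i(x_0)$ are distinct and differ from $0$ and $\pm\frac12$. Near $x_0$, the function $g$ is then a constant plus $\sum\pm c_i1_A(\ell_i)$, with fixed signs and with the sum taken over those indices.

Apply Lemma 3 on a line through $x_0$ along which no $\ell_i$ is constant, selecting first the positive terms and then the negative ones. The oscillation of $g$ at $x_0$ is therefore at least the sum in the statement. Since $f$ is continuous, this oscillation is at most $2\epsilon$. □

In coordinates $y=(y_1,y')\in\mathbf R\times\mathbf R^{n-1}$, call an affine function *exceptional* if it is a nonzero multiple of $y_1-v\cdot y'-t$ with $|v|\le1$ and $|t|\le1$. When $n=1$, the variables $y'$, $v$, $\zeta$ and the factor $\chi$ below are absent.

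**Lemma 5.** *There is a real nonzero $\phi\in L^1(\mathbf R^n)$ with $\int\phi=0$ such that $\int\phi\,H(\ell)\,dy=0$ for every affine $\ell$ that is not exceptional.*

**Proof.** Let $u$ be the derivative of order $n+2$ of a real nonzero function in $C_c^\infty(-1,1)$. Let $\chi$ be a real nonzero smooth function supported in the open unit ball of $\mathbf R^{n-1}$. Put
$$\hat\phi(\tau,\zeta)=\chi(\zeta/\tau)\,\hat u(\tau),$$
with value $0$ when $\tau=0$. This function is smooth away from the origin. Its derivatives of order at most $n+1$ tend to zero at the origin and decrease rapidly at infinity. Thus $|\phi(y)|\le C(1+|y|)^{-n-1}$. Also $\phi$ is real and $\int\phi=0$.

The image of $\phi\,dy$ under $y\mapsto w\cdot y$ is zero unless $w$ is a multiple of some $(1,-v)$ with $|v|<1$. For $w=(1,-v)$ it has density $\chi(-v)u$. This has integral zero over any half-line whose endpoint lies outside $[-1,1]$. □

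We return to the theorem and write $\delta=\delta(\Lambda)$. Take a point of $\mathbf S^n$ at distance at least $\delta$ from $K(\Lambda)$. Moving it by at most $\delta/2$, we obtain $z_0=(w_0,b_0)$ with
$$\alpha:=|w_0|\ge\sin(\delta/2)\ge\delta/4 .$$
By the definition of $K(\Lambda)$, the elements of $\Lambda$ whose directions lie within $\delta/4$ of $\pm z_0$ have norm at most some $R_0$.

Rotate $\mathbf R^n$ so that $w_0=\alpha e_1$. For $0<r\le\delta/16$ introduce the coordinates
$$y_1=\alpha(\alpha x_1+b_0)/r,\qquad y'=\alpha x'.$$
As a function of $x$, the expression $(r/\alpha)(y_1-v\cdot y'-t)$ has coefficient vector
$$z_0-r(0,v,0)-(rt/\alpha)\,e_{n+1}.$$
The component of $e_{n+1}$ orthogonal to $z_0$ has length $\alpha$. So for $|v|,|t|\le1$ this vector has component at least $1/2$ along $z_0$, and orthogonal component at most $2r$. Its direction is within $4r\le\delta/4$ of $z_0$. Hence every exceptional $\ell\in\Lambda$ has norm at most $R_0$, and
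$$|\ell|\le2R_0r/\alpha\quad\text{at the point }y=0.\tag{9}$$

Fix $f_0\in C_c^\infty(\mathbf R^n)$ with $\int f_0\phi=1$, and put $f_1(x)=f_0(y(x))$. On the support of $f_1$ we have $|x|\le C/\alpha$ and $|\nabla f_1|\le C\alpha^2/r$. By (1), $crf_1\in\mathrm{Lip}$.

Suppose that $\rho>4R_0r/\alpha$. Let $g$ be a network with activation $\sigma_*(\cdot/\rho)$ and parameters in $\Lambda$, and let $\epsilon=\|f_1-g\|$. Merge repeated neurons and absorb the constant ones into $c_0$.

By (9) and Lemma 4, the coefficients of the exceptional neurons have total modulus at most $2\epsilon$. All other terms have integral zero against $\phi\,dy$, because $\sigma_*=H$ almost everywhere. Therefore
$$1=\int f_0\phi\,dy\le3\epsilon\|\phi\|_1 .$$
Taking $\rho=1$ and $r$ small proves (a). Taking $r=\delta/16$, $\rho$ large and $f=crf_1$ proves (b). □

Theorems 1 and 3 give the criterion announced in the abstract.

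**Corollary 1.** *For any $\Lambda\subset\mathbf R^{n+1}$, the following are equivalent:*

1. *$\Lambda$ is admissible for every bounded sigmoidal function;*
2. *$\Lambda$ is admissible for the single function $\sigma_*$;*
3. *$K(\Lambda)=\mathbf S^n$.*

**Remark.** Suppose that every bounded subset of $\Lambda$ is finite and $\delta(\Lambda)>0$. Then admissibility fails even for a smooth nondecreasing sigmoidal function. Indeed, after moving $z_0$ slightly, some neighbourhood of $\pm z_0$ contains no direction of $\Lambda$. The nonzero elements of $\Lambda$ stay away from $0$. So for small $r$ and $\eta$, no function $\ell-s$ with $\ell\in\Lambda$ and $|s|\le\eta$ is exceptional. If $\sigma$ is smooth, nondecreasing and equal to $H$ outside $[-\eta,\eta]$, then $\phi$ annihilates every $\sigma(\ell)=\int H(\ell-s)\,d\sigma(s)$.

**Corollary 2.** *Let $\mathcal E(\Lambda)$ be the supremum of $E(f;\sigma,\Lambda)$ over $f\in\mathrm{Lip}$ and sigmoidal $\sigma$ with $\|\sigma\|\le1$. For every $\Lambda$,*
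$$c\,\delta(\Lambda)\le\mathcal E(\Lambda)\le C\,\delta(\Lambda)^\kappa .$$
*Each bound is attained, up to a constant factor, by sets with arbitrarily small $\delta(\Lambda)>0$.*

**Proof.** The inequalities follow from Theorems 1 and 3, and they match when $n=1$. Let $n\ge2$. Theorem 2 with $\sigma=H$ shows that the upper bound is attained.

For the lower bound take $\Lambda=\{|b|\le R|w|\}$ with $R\ge1$, so that $\delta(\Lambda)=\arctan(1/R)$. If $f\in\mathrm{Lip}$ has limit $0$, then $|f(x)|\le1/|x|$. Cutting off and mollifying, we get a smooth $\psi$ supported in $\{|x|\le R/2\}$ with
$$\|f-\psi\|\le C/R,\qquad\|\psi\|_1\le CR^{n-1}.$$
For $u\in\mathbf S^{n-1}$, let $\psi_u$ be the density of the image of $\psi\,dx$ under $x\mapsto u\cdot x$. Fourier inversion in polar coordinates gives
$$\psi(x)=\int_{\mathbf S^{n-1}}q_u(u\cdot x)\,du,\qquad\hat q_u(\tau)=c|\tau|^{n-1}\hat\psi_u(\tau).$$
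Away from $0$, the kernel of this multiplier is a constant, possibly zero, times $|t|^{-n}$. Hence $|q_u(t)|\le C/R$ for $|t|\ge3R/4$.

Cut $q_u$ off smoothly between $|t|=3R/4$ and $|t|=R$, and call the result $\tilde q_u$. Then $f$ is within $C/R$ of
$$\int_{\mathbf S^{n-1}}\int_{-R}^R\tilde q_u'(t)\,H(u\cdot x-t)\,dt\,du .$$
This equals $Ta(p(x))$ for an integrable $a$ supported in $K(\Lambda)$. By Lemma 2 with $r\to0$, it is a uniform limit of networks with parameters in $\Lambda$. Thus $\mathcal E(\Lambda)\le C/R$. □

For one particular regular activation, a set with $\delta(\Lambda)>0$ may still be admissible, as Ito's result on unit weights shows. When the thresholds are free, we can decide exactly when this happens.

**Theorem 4.** *Let $\sigma$ be a bounded sigmoidal function that is continuous almost everywhere. Let $S$ be the support of its distributional Fourier transform, with $0$ removed. For $W\subset\mathbf R^n$, the set $W\times\mathbf R$ is admissible for $\sigma$ if and only if*
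$$SW=\{\tau w:\ \tau\in S,\ w\in W\}$$
*is dense in $\mathbf R^n$.*

**Proof of Theorem 4.**

The set $SW$ is symmetric. If it is not dense, there is a real nonzero Schwartz function $\phi$ whose Fourier transform has compact support disjoint from $\overline{SW}\cup\{0\}$. For nonzero $w\in W$, the support of $\tau\mapsto\hat\phi(\tau w)$ misses that of $\hat\sigma$. So $\phi$ annihilates all the networks, and cannot itself be a uniform limit of them.

Conversely, let $SW$ be dense. We use complex coefficients and take real parts at the end. Let $L$ be a bounded linear functional on the space of all bounded functions on $\mathbf R^n$, vanishing on the networks. Let $\mu$ be the finite measure that represents $L$ on $C_0(\mathbf R^n)$. By the Hahn–Banach theorem it suffices to prove $\mu=0$.

*(i) The part of $L$ at infinity.* Regard $L$ as a finitely additive set function with variation $|L|$. For $w\ne0$ put
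$$\eta(w)=\lim_{s\to\infty}\lim_{R\to\infty}|L|\{x:\ |x|>R,\ |w\cdot x|\le s\}.$$
Let $q\in C_0(\mathbf R)$ with $\|q\|\le1$. Splitting $q(w\cdot x)$ by a continuous cutoff equal to $1$ on $\{|x|\le R\}$, and letting $R\to\infty$, we obtain
$$\Big|L\big(q(w\cdot x)\big)-\int q(w\cdot x)\,d\mu\Big|\le\eta(w).\tag{10}$$

We now count slabs, as [3] does in the plane. Suppose that any $n$ of the vectors $w^1,\dots,w^m$ are independent. Then every sufficiently distant point lies in at most $n-1$ of the slabs $|w^j\cdot x|\le s$. Hence $\sum_j\eta(w^j)\le(n-1)\|L\|$.

It follows that, for each $\epsilon>0$, the set $\{\eta\ge\epsilon\}$ lies in a finite union of proper subspaces. Otherwise we could choose from it, inductively, arbitrarily many such vectors.

*(ii) Convolutions.* Let $I$ be a bounded interval. The Riemann sums of $\int_I\sigma(t-b)\,db$ converge uniformly in $t\in\mathbf R$. For bounded $t$ this follows from local Riemann integrability, and for large $|t|$ from the limits of $\sigma$. Since step functions are dense in $L^1$,
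$$L\big((\sigma*\psi)(w\cdot x)\big)=0\qquad(w\in W,\ \psi\in L^1(\mathbf R)).\tag{11}$$

*(iii) Exponentials.* We use a device of Beurling [13]. Given $\tau\in S$ and $k>1/|\tau|$, choose a Schwartz function $\psi_k$ with $\hat\psi_k$ supported in $(\tau-1/k,\tau+1/k)$ and $q_k=\sigma*\psi_k\ne0$. Since $\int\psi_k=0$, we have $q_k\in C_0(\mathbf R)$.

After translating $\psi_k$ and multiplying it by a scalar, we may assume $q_k(0)=\|q_k\|=1$. Bernstein's inequality then gives $|e^{-i\tau t}q_k(t)-1|\le|t|/k$. By (10), (11) and dominated convergence,
$$|\hat\mu(-\tau w)|\le\eta(w)\qquad(\tau\in S,\ w\in W\setminus\{0\}).$$
Removing finitely many proper subspaces from $SW$ leaves a dense set. By (i) and continuity, $|\hat\mu|\le\epsilon$ everywhere, for every $\epsilon>0$. Thus $\mu=0$. □

**Examples.** For the logistic function, $S=\mathbf R\setminus\{0\}$. A set of weights therefore suffices exactly when the union of the lines they span is dense, whatever their lengths.

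Continuity almost everywhere cannot be replaced by Borel measurability in Theorem 4. The function $\sigma_*$ also has $S=\mathbf R\setminus\{0\}$, yet $\mathbf S^{n-1}\times\mathbf R$ is not admissible for it, by Theorem 3.

## 3 Conclusion

The table compares results on uniform approximation over all of $\mathbf R^n$.

| Source | Activation | Weights and thresholds | Result |
|---|---|---|---|
| [1] | Bounded sigmoidal | Free | Density |
| [2] | Monotone sigmoidal | Free, or unit weights with free thresholds | Density; criterion for unit weights |
| [3] | Includes continuous, nonpolynomial, asymptotically polynomial | Free | Approximation of $C_0(\mathbf R^n)$ |
| Corollary 1 | All bounded sigmoidal | Any set $\Lambda$ | Density if and only if $\delta(\Lambda)=0$ |
| Theorems 1, 2 | Bounded sigmoidal | Any set $\Lambda$ | Error $O(\omega(f,\delta(\Lambda)^\kappa))$, with $\kappa$ sharp |
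| Theorem 4 | Bounded sigmoidal, continuous a.e. | Any set of weights, free thresholds | Density if and only if $SW$ is dense |

The sharpness concerns the dependence on $\delta(\Lambda)$. We do not claim that the number of neurons in (2) is optimal when the parameters may be chosen freely.

## Appendix

**Theorem A** (Jackson's theorem on the sphere [14]). *For $F\in C(\mathbf S^n)$ and each integer $L\ge1$, there is a spherical polynomial $Q$ of degree at most $L$ with $\|F-Q\|\le C\omega(F,1/L)$.*

**Theorem B** (the hemispherical transform [15]). *Let $n\ge2$ and let $dz$ be surface measure. On spherical harmonics of odd degree $k$, the operator $T$ acts as multiplication by*
$$(-1)^{(k-1)/2}\,\pi^{(n-1)/2}\,\frac{\Gamma(k/2)}{\Gamma((k+n+1)/2)} .$$

This number has modulus at least $ck^{-(n+1)/2}$. By orthogonality, every odd spherical polynomial $Q$ of degree at most $L$ therefore equals $Ta$ for a polynomial $a$ of degree at most $L$ with $\|a\|_2\le CL^{(n+1)/2}\|Q\|_2$.

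**Theorem C** (stationary phase [16, Chapter VIII, §3]). *Let $\chi\in C_c^\infty(\mathbf R^n)$. Let $\Phi$ be real and smooth near $\operatorname{supp}\chi$, with nonsingular Hessian there. Then, for all $x\in\mathbf R^n$ and $h>0$,*
$$\Big|\int\chi(\xi)\,e^{i(x\cdot\xi+\Phi(\xi))/h}\,d\xi\Big|\le C_{\chi,\Phi}\,h^{n/2}.$$

This is the Fourier decay estimate for smooth measures on hypersurfaces of nonzero Gaussian curvature, applied to the graph of $\Phi$.
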